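# For General Divided Differences, the Newton–Kurchatov Bound 1/3 Can Be Improved Exactly in Uniformly Non-Square Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton–Kurchatov-type method is known to converge locally when the normalized divided differences of the non-differentiable term stay within a distance $a<1/3$ of a fixed operator. We prove that, if all choices of divided differences are allowed, the constant $1/3$ can be increased in a real Banach space if and only if the space is uniformly non-square. The possible increase is $2-J$ up to absolute factors, where $J$ is the James constant. In Hilbert spaces of dimension at least two, the best constant is $0.3853\ldots$. Examples show that $1/3$ is also the best dimension-free constant for coordinatewise divided differences in the $\ell_1$ norm, and that the known linear error factor is attained in $\ell_\infty$.

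**Keywords:** Divided differences, James constant, Local convergence, Newton–Kurchatov-type method, Non-differentiable equations

**2020 AMS:** 65J15, 65H10, 46B20.

## 1. Introduction

Let $X,Y$ be non-zero real Banach spaces and let $\Omega\subseteq X$ be open. We are concerned with a solution $x^\star$ of
$$H(x):=F(x)+G(x)=0, \tag{1.1}$$
where $F:\Omega\to Y$ is continuously Fréchet differentiable and $G:\Omega\to Y$ need not be differentiable. A divided difference of $G$ is a choice of operators $[x,y;G]\in L(X,Y)$, for $x\ne y$, satisfying $[x,y;G](x-y)=G(x)-G(y)$. Newton's method for $F$ and Kurchatov's method [1] for $G$ combine into
$$x_{n+1}=x_n-\big(F'(x_n)+[x_{n-1},2x_n-x_{n-1};G]\big)^{-1}H(x_n),\qquad n\ge0. \tag{1.2}$$

Hernández-Verón and Rubio [2] proved local convergence of (1.2) without differentiability at $x^\star$. They used an auxiliary point $\bar x$ and the operator $M=F'(x^\star)+[x^\star,\bar x;G]$. Argyros and George [3] refined their analysis by means of the bounds
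$$\begin{aligned}\|M^{-1}([y,2x-y;G]-[x^\star,\bar x;G])\|&\le w_0,\\ \|M^{-1}([y,2x-y;G]-[x^\star,x;G])\|&\le w.\end{aligned} \tag{1.3}$$
In [3], $w_0$ and $w$ are functions. We take them constant, since only their limits at $x^\star$ matter on small balls. As the ball shrinks, the criterion and the error factor of [3] become
$$w_0+w<1,\qquad q=\frac{w}{1-w_0}. \tag{1.4}$$
The first bound in (1.3) implies the second with $w=2w_0$, and then the criterion reads $w_0<1/3$.

Sufficient conditions for related methods have since been given in [4–6]. Quadratic convergence is proved in [7] under Lipschitz conditions on the divided differences, but these force differentiability. We know of no earlier result that decides whether (1.4) is optimal.

The answer depends on the James constant [8, 9]
$$J=J(X)=\sup\{\min(\|u+v\|,\|u-v\|):\|u\|,\|v\|\le1\}\in[1,2].$$
The space $X$ is called uniformly non-square if $J<2$. Let $\kappa(X)$ be the best constant that can replace $1/3$ in $X$ for all choices of divided differences, as defined in Section 2. We prove the following.

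(a) In every space, $(2-J)/54\le\kappa(X)-1/3\le2-J$.

(b) If $J=2$, local convergence can fail whenever $w_0+w>1$, $w_0\le w\le2w_0$ and $w_0<1$. This covers all non-reflexive spaces, and $\mathbb R^m$ with the maximum norm for $m\ge2$.

(c) In Hilbert spaces of dimension at least two, $0.3853\le\kappa(X)\le0.38539$.

(d) For coordinatewise divided differences in $\ell_1^m$, no constant larger than $1/3$ works for all $m$. For integral divided differences, in contrast, $(3-\sqrt5)/2$ works in every space.

(e) In $\ell_\infty$, the factor $q$ can be attained at every step, whenever $0<w_0\le w\le2w_0$ and $w_0+w<1$.

Some of the techniques have precedents. Attracting 4-cycles of the scalar secant method appear in [10]. Cycles on roots of unity, realized by interpolation, are used for the heavy-ball method in [11]. Our summation argument in Hilbert spaces is in the spirit of integral quadratic constraints [12].

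Section 2 gives the convergence theorems and their converse, and Section 3 gives the remaining examples. The open ball with center $x$ and radius $\rho$ is written $B(x,\rho)$.

## 2. Local convergence analysis

Let $0\le c\le a<1$. We work under the following conditions (A).

$(A_1)$ $F$ is continuously differentiable, a divided difference of $G$ is given, and $H(x^\star)=0$.

$(A_2)$ $M=F'(x^\star)+A$ is invertible for some $A\in L(X,Y)$.

$(A_3)$ $\|M^{-1}([x,y;G]-A)\|\le a$ for all distinct $x,y$ near $x^\star$.

$(A_4)$ $\|M^{-1}(G(x)-G(y)-A(x-y))\|\le c\|x-y\|$ for all $x,y$ near $x^\star$.

For $A=[x^\star,\bar x;G]$, condition $(A_3)$ is the first bound in (1.3) with $w_0=a$. It implies $(A_4)$ with $c=a$.

The iteration is stopped if it reaches $x^\star$. We say that (1.2) *converges locally* if, for all distinct $x_{-1},x_0$ in some ball about $x^\star$, it is well defined and reaches or tends to $x^\star$. A pair $(a,c)$ is *admissible* for $X$ if (A) implies local convergence for all equations and all divided differences. Put
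$$\kappa(X)=\sup\{a:(a,a)\text{ is admissible for }X\}.$$

We translate so that $x^\star=0$, and define
$$g(x)=-M^{-1}(G(x)-G(0)-Ax),\qquad T(x,y)=-M^{-1}([x,y;G]-A).$$
Near $0$, the map $g$ is $c$-Lipschitz, $g(0)=0$, and $T$ is a divided difference of $g$ of norm at most $a$. We also write
$$s_n=x_{n+1}-x_n,\qquad y_n=2x_n-x_{n-1},\qquad T_n=T(x_{n-1},y_n),$$
$$d_n=g(x_n)-g(x_{n-1}),\qquad d_n'=g(y_n)-g(x_n).$$
Both $d_n$ and $d'_n$ have norm at most $c\|s_{n-1}\|$.

We begin by reducing the smooth term to a small remainder.

**Lemma 2.1.** *Assume (A) and put $K=1+4/(1-a)$. For every $\varepsilon>0$ there is $\rho>0$ with the following property. If $x_{n-1},x_n\in B(0,\rho)$ are distinct and $x_n\neq0$, then $x_{n+1}$ exists, $x_{n+1}\ne x_n$, $\|x_{n+1}\|\le K\|x_n\|$, and*
$$x_{n+1}=T_ns_n+g(x_n)+r_n,\qquad\|r_n\|\le\varepsilon\|x_n\|. \tag{2.1}$$
*Moreover, for every real $\theta$,*
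$$x_{n+1}=T_n(s_n+\theta s_{n-1})-\tfrac\theta2d_n'+\big(1-\tfrac\theta2\big)g(x_n)+\tfrac\theta2g(x_{n-1})+r_n. \tag{2.2}$$

*Proof.* Let $E(x)=M^{-1}(F'(x)-F'(0))$ and $\eta=\min\{(1-a)/2,\varepsilon/K\}$. Choose $\rho$ so that $(A_3)$, $(A_4)$ and $\|E\|\le\eta$ hold on $B(0,3\rho)\subseteq\Omega$. Multiplied by $M^{-1}$, the linear equation in (1.2) becomes
$$(I-T_n+E(x_n))s_n=-(x_n-g(x_n)+f_n),\qquad f_n=\int_0^1E(tx_n)x_n\,dt.$$
The operator on the left has an inverse of norm at most $2/(1-a)$. The right side is non-zero and has norm at most $2\|x_n\|$, because $c+\eta<1$. Hence $0<\|s_n\|\le(K-1)\|x_n\|$, and (2.1) holds with $r_n=-E(x_n)s_n-f_n$.

Since $y_n-x_{n-1}=2s_{n-1}$, we have $2T_ns_{n-1}=d_n+d_n'$. This gives (2.2). $\square$

The criterion (1.4) estimates each step separately. Identity (2.2) links consecutive steps, and this is how the James constant enters.

**Theorem 2.2.** *Assume (A) and*
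$$2a+c<1+\frac{a^2(2-J)}{2(1+a-c)}. \tag{2.3}$$
*Then (1.2) converges locally, at least R-linearly.*

*Proof.* We first choose $\sigma$ such that
$$\sigma\ge1+\tfrac J2,\qquad a\sigma+c<1,\qquad a\big(1+\tfrac J2\big)+(a+c)\sigma<\sigma. \tag{2.4}$$
If $2a+c<1$, take $\sigma=2$. Otherwise, rewrite (2.3) as $a^2(1+J/2)<(1-c)(1-a-c)$. Thus $0<1-a-c\le a$, and any $\sigma$ with
$$\frac{a(1+J/2)}{1-a-c}<\sigma<\frac{1-c}{a}$$
satisfies (2.4).

Put $\nu_n=\max\{\|x_n\|,\|s_{n-1}\|/\sigma\}$. Suppose that $n\ge1$, that $x_{-1},\dots,x_n\in B(0,\rho)$, and that the iteration has not stopped. Let $W=\max\{\nu_{n-1},\nu_n,\nu_{n+1}\}$. By (2.1),
$$\|x_{n+1}\|\le(a\sigma+c+\varepsilon)W. \tag{2.5}$$
Take $\theta=1/2$ in (2.2) and subtract (2.1) with index $n-1$. This yields
$$s_n=T_n\Big(x_{n+1}-\frac{x_n+x_{n-1}}2\Big)+\tfrac34d_n-\tfrac14d_n'-T_{n-1}s_{n-1}+r_n-r_{n-1},$$
and therefore
$$\|s_n\|\le(a+2\varepsilon)W+\tfrac a2\|x_n+x_{n-1}\|+(a+c)\|x_n-x_{n-1}\|.$$

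We claim that the last two terms total at most $(aJ/2+(a+c)\sigma)W$. This is clear if $\|x_n+x_{n-1}\|\le JW$. Otherwise $\|x_n-x_{n-1}\|\le JW$ by the definition of $J$, so the total is at most $(a+(a+c)J)W$. The claim then follows from $\sigma-J\ge1-J/2$. Hence
$$\|s_n\|\le\big(a(1+\tfrac J2)+(a+c)\sigma+2\varepsilon\big)W. \tag{2.6}$$

For small $\varepsilon$, (2.4)–(2.6) give $\nu_{n+1}\le\lambda W$ with a fixed $\lambda<1$. It follows that
$$\nu_{n+1}\le\lambda\max\{\nu_{n-1},\nu_n\}.$$
By Lemma 2.1, $\nu_0,\nu_1<\rho$ when the starting points are close enough to $0$. By induction, all iterates stay in $B(0,\rho)$ and $\nu_n$ decays geometrically. $\square$

An inner product allows a better use of (2.2).

**Theorem 2.3.** *Let $X$ be a Hilbert space, and assume (A) with $a\le0.3853$. Then (1.2) converges locally, at least R-linearly.*

*Proof.* Fix $\theta=0.27$. Suppose that $x_{-1},\dots,x_{N-1}\in B(0,\rho)$ and that $x_N$ has been computed, where $N\ge1$. Put $z_n=x_n$ for $-1\le n\le N$, and $z_n=0$ for all other integers $n$. Let $\Delta_n=z_{n+1}-z_n$. With sums taken over $\mathbb Z$, write
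$$S^2=\sum\|z_n\|^2,\qquad\sum\|\Delta_n\|^2=4tS^2,\qquad S_0^2=\|x_{-1}\|^2+\|x_0\|^2.$$
Here $0\le t\le1$.

Summation by parts gives $4tS^2=-\sum\langle z_n,\Delta_n-\Delta_{n-1}\rangle$. By the Cauchy–Schwarz inequality, $\sum\|\Delta_n-\Delta_{n-1}\|^2\ge16t^2S^2$. Consequently,
$$\begin{aligned}\sum\|\Delta_n+\theta\Delta_{n-1}\|^2&=(1+\theta)^2\sum\|\Delta_n\|^2-\theta\sum\|\Delta_n-\Delta_{n-1}\|^2\\&\le4t\big((1+\theta)^2-4\theta t\big)S^2.\end{aligned}$$
Shifting an index and using $\|g(z_n)\|\le a\|z_n\|$, we also get
$$\begin{aligned}\sum\big\langle z_{n+1},(1-\tfrac\theta2)g(z_n)+\tfrac\theta2g(z_{n-1})\big\rangle&=\sum\big\langle(1-\tfrac\theta2)z_{n+1}+\tfrac\theta2z_{n+2},g(z_n)\big\rangle\\&\le aS^2\sqrt{1-\theta(2-\theta)t}.\end{aligned}$$
On the left, the only term outside $0\le n\le N-1$ that can be non-zero has $n=-1$, and its modulus is at most $S_0^2$.

Now take the inner product of (2.2) with $x_{n+1}$ and sum over $0\le n\le N-1$. The preceding estimates and the Cauchy–Schwarz inequality give
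$$S^2-S_0^2\le(a\Psi(t)+\varepsilon)S^2+S_0^2,$$
where
$$\Psi(t)=2\sqrt{t(1.6129-1.08t)}+0.27\sqrt t+\sqrt{1-0.4671t}.$$
The function $\Psi$ is concave on $[0,1]$. Direct evaluation gives
$$\Psi(0.7)<2.59526,\qquad0<\Psi'(0.7)<0.007,\qquad\Psi'(0.71)<0.$$
Thus $\max\Psi<2.59533<1/0.3853$.

For small $\varepsilon$ we obtain $S^2\le CS_0^2$, with $C>1$ independent of $N$ and of the starting points. If $CS_0^2<\rho^2$, induction on $N$ keeps all iterates in $B(0,\rho)$.

If the iteration does not stop, apply the same bound from each consecutive pair. The tails $\Sigma_n=\sum_{k\ge n}\|x_k\|^2$ then satisfy $\Sigma_n\le C(\Sigma_n-\Sigma_{n+2})$. Hence $\Sigma_{n+2}\le(1-1/C)\Sigma_n$. $\square$

The integral divided difference $\int_0^1G'(y+t(x-y))\,dt$, where it is defined, satisfies
$$2[y,2x-y;G]=[y,x;G]+[x,2x-y;G]. \tag{2.7}$$
This identity gives an improvement in every space.

**Proposition 2.4.** *Assume (A), (2.7) and $a<(3-\sqrt5)/2$. Then (1.2) converges locally, at least R-linearly.*

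*Proof.* Define $\nu_n$ and $W$ as in the proof of Theorem 2.2, with $\sigma=(1+\sqrt5)/2$. Let $D_n=T(x_{n-1},x_n)$ and $D_n'=T(x_n,y_n)$. Then $2T_n=D_n+D_n'$ and $D_ns_{n-1}=d_n$, so (2.1) gives
$$s_n=\tfrac12D_n(x_{n+1}-x_{n-1})+\tfrac12D_n's_n+\tfrac12d_n-T_{n-1}s_{n-1}+r_n-r_{n-1}.$$
Hence $\|s_n\|\le(a(1+2\sigma)+2\varepsilon)W$. Since $1+2\sigma=\sigma(1+\sigma)$, this estimate and (2.5) yield $\nu_{n+1}\le(a(1+\sigma)+2\varepsilon)W$. We have $a(1+\sigma)<1$, and the proof ends as in Theorem 2.2. $\square$

For the converse we use two classical extension theorems [13, Chapter 1].

- (McShane) A Lipschitz map from a subset of a metric space into $\ell_\infty^2$ or $\ell_\infty$ extends to the whole space with the same constant.
- (Kirszbraun) The same holds for a map from a subset of a Hilbert space into a Hilbert space.

They allow a finite configuration to be repeated arbitrarily close to the solution.

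**Lemma 2.5.** *Suppose that $V$ is isometric to $\ell_\infty^2$, or that $X$ and $V$ are Hilbert spaces. Let $Z\subset X\setminus\{0\}$ be finite and non-empty, and let $h_0:Z\cup\{0\}\to V$ be $L$-Lipschitz with $h_0(0)=0$. For every $L'>L$ there are $\tau\in(0,1)$ and an $L'$-Lipschitz map $h:X\to V$ such that:*

*(i) $h$ vanishes at $0$ and outside some ball;*

*(ii) $h\equiv\tau^jh_0(z)$ on a neighborhood of $\tau^jz$, for all $z\in Z$ and $j\ge0$.*

*Proof.* Fix $L''\in(L,L')$. Let $U$ be a union of small disjoint closed balls centered at the points of $Z$, none containing $0$. Extend $h_0$ by a constant on each ball. For small enough radii, the result $h$ is $L''$-Lipschitz on $U\cup\{0\}$.

Choose $\eta\in(0,1)$ with $L''(1+\eta)/(1-\eta)\le L'$. Put $R=\sup_U\|x\|$ and $\tau=\eta\inf_U\|x\|/R$. Define $h(\tau^jx)=\tau^jh(x)$ for $x\in U$, and $h=0$ on $U_\infty=\{x:\|x\|\ge R/\eta\}$.

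Two points in different sets among $U_\infty,U,\tau U,\dots$ can be labeled so that $\|y\|\le\eta\|x\|$. Then
$$\|h(x)-h(y)\|\le L''(\|x\|+\|y\|)\le L'\|x-y\|.$$
The appropriate extension theorem completes the proof. $\square$

All our counterexamples have $\Omega=Y=X$, $F=I$, $G=-g$ and $A=0$, where $g$ is $c$-Lipschitz and $g(0)=0$. Thus $0$ is the only solution. If $\|T_n\|<1$, then $x_{n+1}$ is the unique solution of
$$x_{n+1}=T_n(x_{n+1}-x_n)+g(x_n). \tag{2.8}$$
On pairs where $T$ is not otherwise prescribed, we set
$$T(x,y)=\frac{\chi(\cdot)}{\|x-y\|}\,(g(x)-g(y)), \tag{2.9}$$
where $\chi$ is a functional of norm one with $\chi(x-y)=\|x-y\|$. This is a divided difference of norm at most $c$.

**Theorem 2.6.** *Let $0\le c\le a<1$ and $(2a+c)(J-1)>1$. There are an equation on $X$ and a divided difference satisfying (A) for which (1.2) has a 4-cycle in every neighborhood of the solution. They also satisfy (1.3) on all of $X$, with $w_0=a$ and $w=a+c$.*

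*Proof.* Put $L'=2a+c$. Choose $J_0\in(1,J)$ with $L:=1/(J_0-1)<L'$. Choose $u_0,u_1$ in the unit ball with $\|u_0\pm u_1\|\ge J_0$. For $s\ge t\ge0$,
$$\|su_0\pm tu_1\|\ge sJ_0-(s-t)\ge(J_0-1)(s+t),$$
and the same holds with $u_0$ and $u_1$ exchanged. Hence $|su_0+tu_1|_1:=|s|+|t|$ is a norm on $V=\operatorname{span}\{u_0,u_1\}$, and
$$\|z\|\le|z|_1\le L\|z\|\qquad(z\in V).$$
With the norm $|\cdot|_1$, the plane $V$ is isometric to $\ell_\infty^2$.

Set $u_{n+2}=-u_n$ and $v_n=2u_n-u_{n-1}$ for $n\in\mathbb Z$. Let $Z$ consist of the eight points $u_n,v_n$. Their coordinates are
$$\pm(1,0),\quad\pm(0,1),\quad\pm(2,1),\quad\pm(-1,2). \tag{2.10}$$
Their mutual $|\cdot|_1$-distances are at least $2$, and their $|\cdot|_1$-norms are at least $1$. Therefore
$$h_0(u_{n-1})=h_0(v_n)=u_n,\qquad h_0(0)=0$$
defines an $L$-Lipschitz map from $(Z\cup\{0\},\|\cdot\|)$ to $(V,|\cdot|_1)$. Apply Lemma 2.5 and put $g=(c/L')h$. Then $g:X\to X$ is $c$-Lipschitz.

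By the Hahn–Banach theorem there are functionals $\phi_n$, 4-periodic in $n$, with
$$\|\phi_n\|\le L,\qquad\phi_n(u_{n+1})=1,\qquad\phi_n(u_n)=\phi_n(u_{n-1})=-1.$$
For $j\ge0$, prescribe
$$T(\tau^ju_{n-1},\tau^jv_n)=\frac a{L'}\,\phi_n(\cdot)\,u_{n+1}.$$
This operator has norm at most $a$. It annihilates $v_n-u_{n-1}$, and $g$ takes equal values at the two nodes, so it is a divided difference. Moreover,
$$\frac a{L'}\phi_n(u_{n+1}-u_n)u_{n+1}+g(u_n)=\frac{2a+c}{L'}u_{n+1}=u_{n+1}.$$
By (2.8) and scaling, $x_n=\tau^ju_n$ is an orbit for every $j\ge0$.

Finally, choose $\bar x\ne0$ with $g(\bar x)=0$. By (2.9), $T(0,\bar x)=0$ and $\|T(0,x)\|\le c$ for all $x\neq0$. This gives (1.3). $\square$

Combining the two directions gives the main result.

**Theorem 2.7.** *For every non-zero real Banach space,*
$$\frac{2-J}{54}\le\kappa(X)-\frac13\le2-J. \tag{2.11}$$
*Furthermore, with all pairs taken in the range $0\le c\le a<1$, the following are equivalent:*

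*(i) $X$ is uniformly non-square;*

*(ii) $\kappa(X)>1/3$;*

*(iii) some pair with $2a+c>1$ is admissible for $X$;*

*(iv) for some $\epsilon>0$, every pair with $2a+c<1+\epsilon$ is admissible for $X$.*

*Proof.* For $c=a$, condition (2.3) reads $3a<1+a^2(2-J)/2$. It holds for $a<1/3$, and also for $1/3\le a<1/3+(2-J)/54$. This proves the lower bound.

If $J\ge4/3$, Theorem 2.6 gives
$$\kappa(X)-\frac13\le\frac{2-J}{3(J-1)}\le2-J.$$
If $J<4/3$, the upper bound follows from $\kappa(X)\le1$. Hence (2.11) holds, and (i) is equivalent to (ii).

If $2a+c\ge1$, then $a\ge1/3$, so the fraction in (2.3) is at least $(2-J)/36$. Thus (i) implies (iv). Clearly (iv) implies (iii). By Theorem 2.6, (iii) fails when $J=2$, so (iii) implies (i). $\square$

**Remark 2.8.** (a) For $J=2$, take $a=w_0$ and $c=w-w_0$ in Theorem 2.6. This proves statement (b) of the introduction.

(b) Uniformly non-square spaces are reflexive [8]. Hence $\kappa=1/3$ in $C[0,1]$ and $L^1[0,1]$ under every equivalent norm. A space has an equivalent uniformly non-square norm if and only if it is super-reflexive [14]. The super-reflexive spaces are therefore exactly those that can be renormed so that $\kappa>1/3$.

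(c) For $1<p<\infty$, one has $J(L^p[0,1])=\max\{2^{1/p},2^{1-1/p}\}$ [9]. Thus $\kappa(L^p[0,1])-1/3$ is comparable to $\min\{1/p,1-1/p\}$.

(d) We do not determine $\kappa(X)$ exactly when $J<2$, and we do not claim that Proposition 2.4 is sharp. For a particular equation with $w<a+c$, the criterion of [3] may apply when ours do not.

## 3. Numerical examples

In Theorem 2.6 the divided difference is part of the construction. The first example uses the standard one, and failure occurs on an open set of starting pairs.

**Example 3.1.** *Let $m\ge10$ be even and $\frac{m+4}{3(m-4)}<a<1$. There is an $a$-Lipschitz map $G:\ell_1^m\to\ell_1^m$ with $G(0)=0$ and the following properties. With $F=I$ and coordinatewise divided differences, (A) holds with $c=a$. Every neighborhood of $(0,0)$ contains a non-empty open set of starting pairs whose orbits tend to a 4-cycle.*

*Proof.* The nodes of a pair $(x,y)$ are $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_m)$, $0\le i\le m$. The $i$-th column of $T(x,y)$ is
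$$\frac{g(z^i)-g(z^{i-1})}{y_i-x_i}.$$
We set the column to zero if $x_i=y_i$, a case that does not occur on the orbits below. In the $\ell_1$ norm, $\|T(x,y)\|$ is at most the Lipschitz constant of $g$.

Write $m=2k$ and rescale the norm to $\|x\|=k^{-1}\sum|x_i|$. Let
$$u_0=(1,0,\dots,1,0),\quad u_1=(0,1,\dots,0,1),\quad u_{n+2}=-u_n,\quad v_n=2u_n-u_{n-1}.$$
The functional $\phi_n(x)=k^{-1}(u_{n+1}-u_n)^{\mathsf T}x$ has norm one. It equals $1$ at $u_{n+1}$, and $-1$ at $u_n$ and $u_{n-1}$. Let $Z_n$ be the set of nodes of $(u_{n-1},v_n)$. Define $h_0(0)=0$ and
$$h_0(z)=u_n+\phi_n(z-u_{n-1})u_{n+1}\qquad(z\in Z_n).$$

The coefficient $\phi_n(z-u_{n-1})$ is $0$ at nodes of even index and $\pm2/k$ at the others. Each node lies within $2/k$ of a node of even index. Nodes of even index consist of $k$ blocks from the list (2.10), and the four sets $Z_n$ use disjoint sets of blocks. Hence these four sets have mutual distances at least $2-4/k$, and distance at least $1-2/k$ from $0$.

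Also, $\|h_0\|\le1+2/k$, and $h_0$ is 1-Lipschitz on each $Z_n$. So $h_0$ is well defined and has Lipschitz constant at most $(k+2)/(k-2)<3a$. Its values lie in a plane isometric to $\ell_\infty^2$. Apply Lemma 2.5 with $L'=3a$, and put $g=h/3$ and $G=-g$.

By construction, $T(u_{n-1},v_n)=\frac13\phi_n(\cdot)u_{n+1}$ and $g(u_n)=\frac13u_{n+1}$. By (2.8), $(u_n)$ is an orbit.

Now let $(x_{n-1},x_n)$ be close to $(u_{n-1},u_n)$. Since $g$ is constant near every node, $g(x_n)$ is unchanged, and the $i$-th column of $T_n$ is multiplied by
$$\frac{(u_n-u_{n-1})_i}{(x_n-x_{n-1})_i}.$$
Thus $x_{n+1}$ is a multiple of $u_{n+1}$ and depends continuously on the pair. After two steps we can write $x_n=u_n/\xi_n$ with $\xi_n$ close to $1$, and (2.8) becomes
$$\frac1{\xi_{n+1}}=\frac{\xi_{n-1}}{3\xi_{n+1}}+\frac23,\qquad\text{that is,}\qquad\xi_{n+1}-1=-\frac12(\xi_{n-1}-1).$$
The cycle therefore attracts all nearby pairs. The same calculation applies to each cycle $(\tau^ju_n)$. $\square$

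The next example shows that Theorem 2.3 is optimal to four decimal places.

**Example 3.2.** *Let $X$ be a Hilbert space of dimension at least two, and let $0.38539<a=c<1$. There are an equation and a divided difference satisfying (A) for which (1.2) has a 16-cycle in every neighborhood of the solution.*

*Proof.* Identify a plane in $X$ with $\mathbb C$. Put
$$\omega=\pi/16,\qquad\zeta=e^{10i\omega},\qquad\sigma=|\zeta-1|=2\cos3\omega,$$
$$y=2-\bar\zeta=1+\sigma e^{3i\omega},\qquad b=1-\sigma e^{-i\omega}.$$
The points $\zeta^n$ are the vertices of a regular 16-gon. The point $b$ is the mirror image of $y$ in the line through the adjacent vertices $1$ and $e^{2i\omega}$. The polygon lies on the same side of this line as $b$. Hence $|b-z|\le|y-z|$ for $z=0$ and for every vertex $z$. It follows that
$$h_0(0)=0,\qquad h_0(\zeta^n)=\zeta^n,\qquad h_0(y\zeta^n)=b\zeta^n$$
defines a 1-Lipschitz map.

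Let $\ell=0.38539$, $\psi=\pi/20$ and $\alpha=\ell\zeta e^{i\psi}$. Apply Lemma 2.5 with $L'=a/\ell$, and put $g=\alpha h$. With $\mu=\sin2\omega$, define a real-linear map $Q$ on $\mathbb C$ by
$$Q(1-\bar\zeta)=\tfrac12\alpha(b-\bar\zeta)=i\mu\sigma e^{i\omega}\alpha,\qquad Q(\zeta-1)=\zeta-\alpha. \tag{3.1}$$
In the basis $1-\bar\zeta,\ \zeta-1$, the quadratic form $\ell^2|z|^2-|Qz|^2$ has the matrix
$$\begin{pmatrix}\ell^2\sigma^2(1-\mu^2)&-\ell\sigma\mu\beta\\-\ell\sigma\mu\beta&\gamma\end{pmatrix},$$
where
$$\beta=\ell(\sigma+\sin\omega)-\sin(\omega+\psi),\qquad\gamma=\ell^2(\sigma^2-1)+2\ell\cos\psi-1.$$
Evaluation gives $0.36994<\beta<0.36995$ and
$$\beta^2\tan^2(2\omega)<0.023483<0.023491<\gamma.$$
The matrix is therefore positive definite, and $\|Q\|\le\ell$.

Let $P$ be the orthogonal projection onto the plane, and prescribe
$$T(\tau^j\zeta^{n-1},\tau^jy\zeta^n)=\zeta^nQ\zeta^{-n}P.$$
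The first relation in (3.1) shows that this is a divided difference of $g$. The second shows that $x_n=\tau^j\zeta^n$ satisfies (2.8). $\square$

The error factor in (1.4) cannot be lowered in general either.

**Example 3.3.** *Let $0\le c\le a$, $a>0$ and $2a+c<1$. There are an equation on $\ell_\infty$ and a divided difference satisfying (A) and (1.3), with $w_0=a$ and $w=a+c$, that have a non-zero orbit with $\|x_{n+1}\|=q\|x_n\|$ for all $n$. Here $q=w/(1-w_0)$.*

*Proof.* Embed $\ell_1$ isometrically in $\ell_\infty$, and call its unit vectors $u_{-2},u_{-1},u_0,\dots$. Put $\bar x=u_{-2}$ and $x_n=q^nu_n$ for $n\ge-1$. Define
$$g(0)=g(\bar x)=0,\qquad g(x_{n-1})=g(y_n)=cq^{n-1}u_n\quad(n\ge0).$$

Let $k>n$. A point of $\{x_{n-1},y_n\}$ and a point of $\{x_{k-1},y_k\}$ differ by $q^{n-1}$ in the coefficient of $u_{n-1}$, and by at least $q^{k-1}$ in that of $u_{k-1}$. The former point also has distance at least $q^{n-1}$ from $0$ and from $\bar x$. So $g$ is $c$-Lipschitz, and it extends to $\ell_\infty$ by McShane's theorem.

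Since $q<1$, there is a functional $\phi_n$ of norm one with values $-q,-1,1$ at $u_{n-1},u_n,u_{n+1}$. It annihilates $y_n-x_{n-1}$, so $T_n=a\phi_n(\cdot)u_{n+1}$ is a divided difference. Using (2.9) on all other pairs, we obtain (A) and (1.3). Finally,
$$T_ns_n+g(x_n)=q^n\big(a(1+q)+c\big)u_{n+1}=q^{n+1}u_{n+1},$$
which is (2.8). $\square$

We close with an equation covered by Theorem 2.3 but not by [3].

**Example 3.4.** On $\mathbb R$, let $t_k=2^{-k^2}$ and $D=\{0,t_0,t_1,\dots\}$. For $1/3\le a\le0.3853$, put
$$F(x)=e^x-1,\qquad G(x)=a\operatorname{dist}(x,D).$$
Theorem 2.3 applies with $A=0$, so (1.2) converges locally to $x^\star=0$.

Now take any auxiliary point $\bar x$, and put $\bar A=[0,\bar x;G]\in[-a,a]$. At the midpoint $m_k=(t_k+t_{k+1})/2$, the slope of $G$ changes from $a$ to $-a$. Moreover, $m_k\to0$ and $[0,m_k;G]\to a$. On any ball about $0$, the bounds (1.3) therefore force
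$$w_0+w\ge\frac{a+|\bar A|}{1+\bar A}+\frac{2a}{1+\bar A}\ge1.$$
Thus the criterion of [3] fails for every auxiliary point and every radius.
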